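\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\enc}{enc}

\title{Nearly Sharp Rates for Approximate Markov-Nash Equilibria in Lipschitz Mean-Field Games with Discounted Cost}
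\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study discrete-time $N$-agent games of mean-field type with discount factor $\beta$, and look for approximate equilibria in Markov policies, which use only the time and the agent's own current state. Saldi, Ba\c{s}ar, and Raginsky obtained such equilibria, without a rate, from a continuous mean-field equilibrium policy and a kernel that is uniformly continuous in total variation as a function of the mean field. We first remove both hypotheses. For a Polish state space and compact action space, under weak continuity and growth conditions, every mean-field equilibrium yields Markov policies that are asymptotically Nash even against fully informed deviations. We then find the worst-case rate, up to logarithmic factors, for compact finite-dimensional spaces, Lipschitz costs, and Wasserstein-Lipschitz kernels with constant $L\ge1$ in the state. Let
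\[
\eps_N^*=\beta^{\sqrt{2\log N/\log\Lambda}},\qquad \Lambda=\max\{L,1/\beta\}.
\]
For large $N$, every such game has a symmetric $\eps_N^*(\log N)^{O(1)}$-Nash equilibrium in Markov policies. For every $\beta$ and $L$, one such game has no $\eps_N^*(\log N)^{-19}$-Markov-Nash equilibrium, symmetric or not, for any large $N$.
\end{abstract}

\noindent\textbf{Key words.} Mean-field games, Markov-Nash equilibrium, discounted cost, rate of approximation.

\noindent\textbf{AMS subject classifications.} 91A16, 91A15, 93E20.

\section{Introduction}

Mean-field games replace a large population of interacting agents by one agent facing a deterministic flow of distributions. The theory goes back to Huang, Malham\'e, and Caines \cite{HMC} and Lasry and Lions \cite{LL} in continuous time, and to the anonymous sequential games of Jovanovic and Rosenthal \cite{JR} in discrete time; see \cite{GL} for a recent account of the discrete-time theory. Its main promise for finite games is decentralization: in a large population, each agent can ignore the states of the others at little cost.

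For discounted games on Polish spaces, this was made precise by Saldi, Ba\c{s}ar, and Raginsky \cite{SBR}. Their main theorem \cite[Theorem~4.1]{SBR} states that a mean-field equilibrium policy is an $\eps$-Markov-Nash equilibrium once $N$ exceeds some $N(\eps)$. It requires the equilibrium policy to be continuous, which is hard to check from the data. It also requires the kernel to be uniformly continuous in the mean field for a weighted total variation norm, which rules out noiseless dynamics that depend on the mean field. Only Markov deviations are considered, and $N(\eps)$ is not estimated.

Related results make other restrictions. Yang \cite{Ya} allows a weaker kind of continuity of the dynamics, but assumes a continuous equilibrium policy. Cheng and Jaimungal \cite{CJ} prove non-asymptotic finite-horizon bounds on Polish spaces, with fully informed deviations, under hypotheses on moduli of continuity. Bonnans, Lavigne, and Pfeiffer \cite{BLP} treat linear dynamics with convex costs. Saldi \cite{Sa} gives an explicit rate for Wasserstein-Lipschitz models that are linear in the mean field, under strong convexity and smallness conditions. In these last two works the equilibrium policy is Lipschitz. For finite state and action spaces, Yardim, Goldman, and He \cite{YGH} prove bounds of order $N^{-1/2}$ over a finite horizon, and for stationary discounted games with nonexpansive population dynamics. They also show that expansive dynamics can lower the exponent in the discounted case. Their lower bounds are polynomial in $N$ and concern the mean-field equilibrium policy only.

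In this paper we ask what can be guaranteed without convexity, contraction, nondegenerate noise, or regularity of an equilibrium. Section~\ref{sec:game} describes the game. In Section~\ref{sec:mf} we prove that weak continuity and growth conditions on the data suffice for Markov policies to be asymptotically Nash against all deviations (Theorem~\ref{thm:qual}). This result contains \cite[Theorem~4.1]{SBR}. The main results concern Lipschitz data on compact finite-dimensional spaces. Section~\ref{sec:rate} attains the rate $\eps_N^*$ of the abstract, up to a power of $\log N$, in every dimension (Theorem~\ref{thm:upper}). Section~\ref{sec:example} gives a game in which no profile of Markov policies improves on this rate by more than a power of $\log N$, even against Markov deviations (Theorem~\ref{thm:lower}). For example, if $1\le L\le1/\beta$, the worst-case rate is
\[
\exp\Bigl(-\sqrt{2\log(1/\beta)\log N}+O(\log\log N)\Bigr),
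\]
which is slower than every power of $N$. We know of no earlier matching bounds for this class of games. Section~\ref{sec:conc} lists open questions.

\smallskip
\noindent\textbf{Notation.} $\cP(\mathsf E)$ is the set of Borel probability measures on $\mathsf E$, and $m(g)=\int g\,dm$. For a kernel $\sigma$ we write $m\otimes\sigma$ for $m(dx)\sigma(da|x)$. The Wasserstein distance of order one is $W_1$, and $\|m-m'\|_{TV}=\sup_B|m(B)-m'(B)|$. We put $\clip(u)=\max\{-1,\min\{u,1\}\}$, and $\iu$ is the imaginary unit. Constants $C$ may change from line to line and never depend on $N$.

\section{The Finite-Agent Game with Discounted Cost}\label{sec:game}

The model is that of \cite{SBR}. The state space $\sX$ is Polish and the action space $\sA$ is compact metric. Agent $i\in\{1,\dots,N\}$ has state $x_i(t)$ and action $a_i(t)$, and
\[
e_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)}.
\]
The initial states are independent with law $\mu_0$. Given the past and the actions at time $t$, the next states are independent, and $x_i(t+1)$ has law $p(\,\cdot\,|x_i(t),a_i(t),e_t)$.

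Let $\cF_t$ be generated by the states of all agents up to time $t$ and their actions before time $t$. A \emph{policy} is a sequence of Borel kernels on $\sA$ given this entire history. Given $\cF_t$, the agents randomize independently. The set of policies is $\Pi$. A policy is \emph{Markov} if its kernel at each time depends only on the agent's own current state, and $\sM$ is the set of these. A Markov policy is \emph{weakly continuous} if its kernels are continuous maps $\sX\to\cP(\sA)$. With a one-stage cost $c\ge0$ and $\beta\in(0,1)$, the cost of Agent~$i$ under a profile $\bpi$ is
\[
J_i^{(N)}(\bpi)=E^{\bpi}\sum_{t=0}^\infty\beta^tc(x_i(t),a_i(t),e_t).
\]

\begin{definition}
A profile $\bpi\in\sM^N$ is an \emph{$\eps$-Nash equilibrium} if
\[
J_i^{(N)}(\bpi)\le J_i^{(N)}(\bpi_{-i},\tau)+\eps
\]
for all $i$ and all $\tau\in\Pi$. It is an \emph{$\eps$-Markov-Nash equilibrium} if this holds for all $i$ and all $\tau\in\sM$.
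\end{definition}

The first property implies the second. Our existence theorems are proved for the first, and our nonexistence theorem for the second.

\subsection{Assumptions}

For a continuous $v:\sX\to[1,\infty)$, let $C_v(\sX)$ consist of the continuous functions bounded in absolute value by a multiple of $v$, and let $\cP_v(\sX)=\{m:m(v)<\infty\}$. Convergence in $\cP_v(\sX)$ means weak convergence together with convergence of $m(v)$. Equivalently, $m(g)$ converges for every $g\in C_v(\sX)$. This topology is separable and is given by a metric $\rho_v$ \cite[Section~2.1]{SBR}.

\medskip
\noindent\textbf{Assumption 1:} There are such a function $v$ and constants $R$ and $\alpha\ge1$, with $\mu_0(v)<\infty$ and $\alpha\beta<1$, such that:
\begin{itemize}
\item[(a)] $c$ is continuous on $\sX\times\sA\times\cP_v(\sX)$, and $c(x,a,m)\le R(v(x)+m(v))$;
\item[(b)] $\int v(y)\,p(dy|x,a,m)\le\alpha v(x)$;
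\item[(c)] $p:\sX\times\sA\times\cP_v(\sX)\to\cP_v(\sX)$ is continuous.
\end{itemize}
For $v\equiv1$ this says only that $c$ is bounded and continuous and that $p$ is weakly continuous. One statement will use the further condition
\begin{itemize}
\item[(S)] $m\mapsto p(B|x,a,m)$ is continuous on $\cP_v(\sX)$ for each fixed $x$, $a$, and Borel set $B$.
\end{itemize}

\begin{remark}\label{rem:compare}
The hypotheses of \cite[Theorem~4.1]{SBR} imply both Assumption~1 and (S). Take the function $v$ used there, with $\alpha=1$ if $c$ is bounded, and with their $\alpha$ replaced by $\max\{\alpha,1\}$ otherwise. The bound in (a) follows by comparing $c(x,a,m)$ with $c(x,a,\mu_0)$ and using their conditions (f) and (h). Their condition (h) also gives (S).
\end{remark}

\noindent\textbf{Assumption 2:} $\sX$ and $\sA$ are compact subsets of finite-dimensional normed spaces, and there are $L,K\ge1$ such that:
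\begin{itemize}
\item[(d)] $W_1\bigl(p(\,\cdot\,|x,a,m),p(\,\cdot\,|x',a',m')\bigr)\le L|x-x'|+K|a-a'|+KW_1(m,m')$;
\item[(e)] $|c(x,a,m)-c(x',a',m')|\le K\bigl(|x-x'|+|a-a'|+W_1(m,m')\bigr)$.
\end{itemize}
Under Assumption~2 we set
\begin{equation}\label{eq:rate}
\Lambda=\max\{L,1/\beta\},\qquad T_N=\sqrt{\frac{2\log N}{\log\Lambda}},\qquad \eps_N^*=\beta^{T_N}.
\end{equation}

Assumption~2 implies Assumption~1 with $v\equiv1$. We record an identity that will be used twice. Let $V_0,\dots,V_{T-1}\in C_v(\sX)$ and $V_T=0$, and put
\begin{equation}\label{eq:H}
H_t(x,a,m)=c(x,a,m)+\beta\int V_{t+1}(y)\,p(dy|x,a,m).
\end{equation}
Under any profile, telescoping gives
\begin{equation}\label{eq:tel}
E\sum_{t<T}\beta^tc(x_1(t),a_1(t),e_t)=\mu_0(V_0)+\sum_{t<T}\beta^tE\bigl[H_t(x_1(t),a_1(t),e_t)-V_t(x_1(t))\bigr].
\end{equation}

\section{Mean-field equilibria and approximate Nash equilibria}\label{sec:mf}

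Assumption~1 is in force in this section. Given a flow $\bmu=(\mu_t)_{t\ge0}$, let $J_{\bmu}(\pi)$ be the discounted cost of $\pi\in\sM$ in the single-agent problem with initial law $\mu_0$, kernels $p(\,\cdot\,|x,a,\mu_t)$, and costs $c(x,a,\mu_t)$. The pair $(\pi,\bmu)$ is a \emph{mean-field equilibrium} if $\pi$ minimizes $J_{\bmu}$ and
\[
\mu_{t+1}=\int p(\,\cdot\,|x,a,\mu_t)\,\nu_t(dx,da),\qquad\text{where }\nu_t=\mu_t\otimes\pi_t .
\]
Conditions for existence are given in \cite[Theorem~3.3]{SBR}.

\begin{theorem}\label{thm:qual}
Suppose Assumption~1 holds, and let $(\pi,\bmu)$ be a mean-field equilibrium.
\begin{itemize}
\item[(i)] There are weakly continuous Markov policies $\sigma^N$ and numbers $\eps_N\to0$ such that $(\sigma^N,\dots,\sigma^N)$ is an $\eps_N$-Nash equilibrium. Under these profiles, $e_t\to\mu_t$ in probability for every $t$, and each agent's cost tends to $J_{\bmu}(\pi)$.
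\item[(ii)] If (S) holds, or if $\pi$ is weakly continuous, then the same equilibrium and convergence statements hold for $(\pi,\dots,\pi)$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (ii) needs some extra condition. Let $\sX=[0,1]$, $\sA=\{0,1\}$, $c=a$, and let $\mu_0$ be uniform. Let the next state be $W_1(m,\mu_0)$. The policy that plays $1$ exactly when $t=1$ and $x>0$ is a mean-field equilibrium policy, since $\mu_1=\delta_0$. In every finite game it costs $\beta$, while always playing $0$ costs nothing.
\end{remark}

The following compactness property replaces uniform continuity. Its proof is in Appendix~\ref{app:tight}.

\begin{lemma}\label{lem:tight}
Fix $t$. As $N$, $i$, and the profile in $\Pi^N$ vary, $Ev(x_i(t))\le\alpha^t\mu_0(v)$, the variables $x_i(t)$ are tight, and the variables $v(x_i(t))$ and $e_t(v)$ are uniformly integrable.
\end{lemma}

Suppose that $e_t\to\mu_t$ in probability along some sequence of profiles, and that $F$ is continuous with $|F(x,a,m)|\le C(v(x)+m(v))$. As $m\to\mu_t$, the function $F(\cdot,\cdot,m)$ converges uniformly on compact sets. Hence Lemma~\ref{lem:tight} gives
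\begin{equation}\label{eq:replace}
\max_iE\bigl|F(x_i(t),a_i(t),e_t)-F(x_i(t),a_i(t),\mu_t)\bigr|\to0 .
\end{equation}

Now let Agents $2,\dots,N$ use $\sigma^N\in\sM$, and let Agent~1 use $\tau^N\in\Pi$. Consider two properties of the sequence $(\sigma^N)$:
\begin{itemize}
\item[$(\mathrm P_t)$] for every sequence $(\tau^N)$, $e_t\to\mu_t$ in probability in $\cP_v(\sX)$;
\item[$(\mathrm P'_t)$] for every sequence $(\tau^N)$, $e_t\otimes\sigma_t^N\to\nu_t$ weakly in probability.
\end{itemize}
The law of large numbers gives $(\mathrm P_0)$. By uniform integrability, $(\mathrm P_t)$ and $(\mathrm P_t')$ together imply
\begin{equation}\label{eq:joint}
(e_t\otimes\sigma^N_t)(f)\to\nu_t(f)\quad\text{in }L^1
\end{equation}
for continuous $f$ with $|f(x,a)|\le Cv(x)$.

\begin{lemma}\label{lem:step}
$(\mathrm P_t)$ and $(\mathrm P'_t)$ imply $(\mathrm P_{t+1})$.
\end{lemma}

\begin{proof}
Let $g\in C_v(\sX)$, $Z_i=g(x_i(t+1))$, and $F(x,a,m)=\int g(y)\,p(dy|x,a,m)$. The $Z_i$ are independent given $\cF_t$. Truncation at a level $b$ gives
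\[
E\Bigl|e_{t+1}(g)-\frac1N\sum_iE[Z_i|\cF_t]\Bigr|\le\frac b{\sqrt N}+2\max_iE\bigl[|Z_i|;|Z_i|>b\bigr].
\]
By Lemma~\ref{lem:tight} the left side tends to zero. In $E[Z_i|\cF_t]=E[F(x_i(t),a_i(t),e_t)|\cF_t]$ we may replace $e_t$ by $\mu_t$, by \eqref{eq:replace}. Agent~1 contributes $O(1/N)$ in $L^1$. Thus $e_{t+1}(g)-(e_t\otimes\sigma_t^N)(F(\cdot,\cdot,\mu_t))\to0$ in $L^1$. By \eqref{eq:joint}, $e_{t+1}(g)\to\nu_t(F(\cdot,\cdot,\mu_t))=\mu_{t+1}(g)$.
\end{proof}

\begin{proposition}\label{prop:verify}
If $(\mathrm P_t)$ and $(\mathrm P'_t)$ hold for all $t$, then
\[
\lim_NJ_1^{(N)}(\sigma^N,\dots,\sigma^N)=J_{\bmu}(\pi)\le\liminf_N\,\inf_{\tau\in\Pi}J_1^{(N)}(\tau,\sigma^N,\dots,\sigma^N).
\]
\end{proposition}

\begin{proof}
In both the finite game and the single-agent problem, the expected cost at time $t$ is at most $2R\alpha^t\mu_0(v)$ under all policies. For $\tau^N=\sigma^N$, symmetry, \eqref{eq:replace}, and \eqref{eq:joint} show that it tends to $\nu_t(c(\cdot,\cdot,\mu_t))$. Dominated convergence gives the equality.

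Fix $T$ and define backward $V_T=0$ and $V_t(x)=\min_aH_t(x,a,\mu_t)$, with $H_t$ as in \eqref{eq:H}. Then $V_t\in C_v(\sX)$, and \eqref{eq:replace} applies to $H_t$. By \eqref{eq:tel}, the lower limit of the cost of any sequence $\tau^N$ is at least $\mu_0(V_0)$. Borel selections of the minimizers give a Markov policy whose $T$-stage cost in the single-agent problem is $\mu_0(V_0)$. Therefore $J_{\bmu}(\pi)\le\mu_0(V_0)+C(\alpha\beta)^T$, with $C$ independent of $T$. Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qual}]
By symmetry, Lemma~\ref{lem:step}, and Proposition~\ref{prop:verify}, it suffices to obtain $(\mathrm P'_t)$ from $(\mathrm P_t)$ at each step of an induction. Let $d$ be the bounded Lipschitz metric on $\cP(\sX\times\sA)$, so that $d$ is at most twice the total variation distance. As in \cite[Appendix~A]{SBR}, Lusin's theorem and Dugundji's extension theorem \cite{Du} give continuous maps $\kappa^j:\sX\to\cP(\sA)$ with $\mu_t(\kappa^j\ne\pi_t)\le1/j$. The map $m\mapsto m\otimes\kappa^j$ is weakly continuous, so $(\mathrm P_t)$ implies
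\begin{equation}\label{eq:kappa}
\limsup_N\,\sup_{\tau\in\Pi}E\,d(e_t\otimes\kappa^j,\nu_t)\le2/j .
\end{equation}

(i) Property $(\mathrm P_t)$ involves only $\sigma_0^N,\dots,\sigma^N_{t-1}$. Once these are chosen, put $\sigma_t^N=\kappa^{j(N)}$. If $j(N)\to\infty$ slowly enough, \eqref{eq:kappa} gives $(\mathrm P'_t)$.

(ii) If $\pi$ is weakly continuous, take $\kappa^j=\pi_t$. Suppose instead that (S) holds, and let $\sigma^N=\pi$. Add to the induction hypothesis that, for every $(\tau^N)$, the mean measure $\bar e_t=Ee_t$ converges to $\mu_t$ on every Borel set. It then converges on bounded Borel functions. This is trivial at $t=0$. Since
\[
E\,d(e_t\otimes\pi_t,e_t\otimes\kappa^j)\le2\bar e_t(\kappa^j\ne\pi_t),
\]
property $(\mathrm P'_t)$ follows from \eqref{eq:kappa}. To propagate the added hypothesis, fix a Borel set $B$ and put
\[
u_r(x,a)=\sup_{\rho_v(m,\mu_t)<r}|p(B|x,a,m)-p(B|x,a,\mu_t)| .
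\]
By (S), the supremum may be taken over a countable set, so $u_r$ is Borel. Also $u_r\downarrow0$ pointwise as $r\downarrow0$. We have
\[
\bigl|\bar e_{t+1}(B)-(\bar e_t\otimes\pi_t)(p(B|\cdot,\cdot,\mu_t))\bigr|\le\frac1N+P(\rho_v(e_t,\mu_t)\ge r)+(\bar e_t\otimes\pi_t)(u_r).
\]
Letting $N\to\infty$ and then $r\downarrow0$ yields $\bar e_{t+1}(B)\to\mu_{t+1}(B)$.
\end{proof}

\section{Existence of Approximate Nash Equilibria at an Explicit Rate}\label{sec:rate}

\begin{theorem}\label{thm:upper}
Suppose Assumption~2 holds. There is a constant $C$ such that, for all sufficiently large $N$, some weakly continuous Markov policy $\sigma^N$ makes $(\sigma^N,\dots,\sigma^N)$ an $\eps$-Nash equilibrium with
\[
\eps=(\log N)^C\,\eps_N^* .
\]
\end{theorem}

We use Boltzmann policies, a familiar regularization in mean-field games \cite{AKS,CK}, with a temperature that increases geometrically in time. The fixed point is taken in the $N$-agent game itself. We therefore only compare functions of $e_t$ with their own expectations, and avoid the dimension-dependent distance $W_1(e_t,\mu_t)$.

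Rescaling the norm on $\sX$ and enlarging $K$ leaves $L$ unchanged. We may thus assume that $\sX$ has diameter at most one and that $c\le K$. Constants in this section do not depend on the horizon $T$.

The first lemma uses the martingale method for concentration of Markov chains; see, for example, \cite{DGW}. Its point is that a $k$-Lipschitz policy costs a factor of order $\sqrt k$ per step, rather than $k$. This is what gives the correct constant in \eqref{eq:rate}. We use two standard facts \cite[Sections~2.5 and~6.1]{BLM}. If a function $f$ of $N$ independent variables changes by at most $b$ when one variable changes, then $Ee^{\theta(f-Ef)}\le e^{\theta^2Nb^2/8}$. If $Ee^{\theta Z_l}\le e^{\theta^2s^2/2}$ for all real $\theta$ and $l\le n$, then $E\max_l|Z_l|\le s\sqrt{2\log(2n)}$.

\begin{lemma}\label{lem:conc}
Let $k_0\ge\dots\ge k_T\ge1$, and let $\sigma\in\sM$ satisfy
\begin{equation}\label{eq:lippol}
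\|\sigma_t(\,\cdot\,|x)-\sigma_t(\,\cdot\,|y)\|_{TV}\le k_t|x-y|,\qquad t<T.
\end{equation}
Put $\Gamma=\prod_{t<T}\bigl((1+L+K)\sqrt{k_t}\bigr)$. Let $E$ refer to $(\sigma,\dots,\sigma)$ and $E^\tau$ to $(\tau,\sigma,\dots,\sigma)$. If $F:\cP(\sX)\to\R$ is $1$-Lipschitz for $W_1$, then for all $t<T$, $\theta\in\R$, and $\tau\in\Pi$,
\[
Ee^{\theta(F(e_t)-EF(e_t))}\le\exp\Bigl(\frac{\theta^2T\Gamma^2}{8N}\Bigr),\qquad |E^\tau F(e_t)-EF(e_t)|\le\frac{T\Gamma}N .
\]
\end{lemma}

\begin{proof}
Define metrics on $\sX$ and $\sX^N$ by
\[
d_s(x,y)=\min\{1,\sqrt{k_s}\,|x-y|\},\qquad \bar d_s(\bx,\by)=\frac1N\sum_id_s(x_i,y_i).
\]
Since $|x-y|\le d_s(x,y)$, the $W_1$-distance between the empirical measures of $\bx$ and $\by$ is at most $\bar d_s(\bx,\by)$.

Let $P_s$ be the transition kernel on $\sX^N$ at time $s$ when all agents use $\sigma$. Couple $P_s(\,\cdot\,|\bx)$ and $P_s(\,\cdot\,|\by)$ independently over the agents. For each agent, couple the two actions maximally and, if they agree, couple the next states optimally for $W_1$. Then
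\begin{align*}
Ed_{s+1}(x_i',y_i')&\le\min\{1,k_s|x_i-y_i|\}+\sqrt{k_{s+1}}\bigl(L|x_i-y_i|+K\bar d_s(\bx,\by)\bigr)\\
&\le\sqrt{k_s}\bigl((1+L)d_s(x_i,y_i)+K\bar d_s(\bx,\by)\bigr).
\end{align*}
Averaging over $i$ gives $E\bar d_{s+1}(\bx',\by')\le(1+L+K)\sqrt{k_s}\,\bar d_s(\bx,\by)$.

Let $F_t(\bx)=F(N^{-1}\sum_i\delta_{x_i})$, and let $F_s=P_sF_{s+1}$ for $s<t$. Each $F_s$ is $\Gamma$-Lipschitz for $\bar d_s$, so it changes by at most $\Gamma/N$ when one coordinate changes. Write
\[
F(e_t)-EF(e_t)=F_0(\bx(0))-EF_0(\bx(0))+\sum_{s<t}\bigl(F_{s+1}(\bx(s+1))-F_s(\bx(s))\bigr).
\]
The coordinates of $\bx(0)$ are independent, and those of $\bx(s+1)$ are independent given $\cF_s$. Applying the bounded differences inequality $t+1$ times proves the first estimate. If Agent~1 uses $\tau$, the conditional law of $\bx(s+1)$ is a product measure that differs from $P_s(\,\cdot\,|\bx(s))$ only in its first factor. Each term of the sum then has mean at most $\Gamma/N$ in absolute value. This proves the second estimate.
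\end{proof}

Fix $N$ and $T\ge2$, and set
\[
h=\Lambda^{-T},\qquad b_t=K^2T(\beta\Lambda)^{T-t},\qquad k_t=2K^2T\Lambda^{T-t}.
\]
Let $\sA_T\subset\sA$ be a finite $h$-net with $\log|\sA_T|\le CT$. Given $\sigma\in\sM$, define backward from $V_T=0$
\begin{equation}\label{eq:Q}
Q_t(x,a)=EH_t(x,a,e_t),\qquad V_t(x)=\min_{a\in\sA}Q_t(x,a).
\end{equation}
Here $H_t$ is given by \eqref{eq:H}, the pair $(x,a)$ is held fixed, and the expectation is over $e_t$ under $(\sigma,\dots,\sigma)$.

By induction, $H_t$, $Q_t$, and $V_t$ are $\ell_t$-Lipschitz in $x$, where $\ell_T=0$ and $\ell_t=K+\beta L\ell_{t+1}$. Since $\beta\Lambda\ge\max\{1,\beta L\}$, we have $\ell_t\le K(T-t)(\beta\Lambda)^{T-t}$. The Lipschitz constant of $H_t$ in $a$ and in $m$ is at most $K+\beta K\ell_{t+1}$. Hence $H_t$ and $Q_t$ are $b_t$-Lipschitz in each variable, whatever $\sigma$ is.

\begin{proposition}\label{prop:fixed}
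There is a weakly continuous $\sigma\in\sM$ satisfying \eqref{eq:lippol} such that, with $Q_t$ defined from $\sigma$ by \eqref{eq:Q},
\begin{equation}\label{eq:gibbs}
\sigma_t(a|x)=\frac{\exp(-Q_t(x,a)/\beta^{T-t})}{\sum_{a'\in\sA_T}\exp(-Q_t(x,a')/\beta^{T-t})},\qquad a\in\sA_T,\ t<T.
\end{equation}
\end{proposition}

\begin{proof}
From time $T$ on, play a fixed action. The tuples $(\sigma_t)_{t<T}$ of maps $\sX\to\cP(\sA_T)$ satisfying \eqref{eq:lippol} form a nonempty convex set, which is compact in the uniform norm by the Arzel\`a--Ascoli theorem.

When $x$ is replaced by $y$, the right side of \eqref{eq:gibbs} is multiplied by at least $\exp(-2b_t|x-y|/\beta^{T-t})=e^{-k_t|x-y|}$. It therefore satisfies \eqref{eq:lippol}, and defines a map of this set into itself. If policies converge uniformly, the laws of the $N$-agent trajectory up to time $T$ converge in total variation. Backward induction then shows that the functions $Q_t$ converge uniformly. So the map is continuous, and Schauder's theorem gives a fixed point.
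\end{proof}

\begin{proposition}\label{prop:gap}
If $T\Gamma\le h\sqrt N$, then the policy of Proposition~\ref{prop:fixed}, used by all agents, is a $CT^2\beta^T$-Nash equilibrium.
\end{proposition}

\begin{proof}
Note that $\beta^tb_th\le K^2T\beta^T$. Let
\[
\Delta_t(m)=\max_{x,a}|H_t(x,a,m)-Q_t(x,a)| .
\]
Take an $h$-net of $\sX\times\sA$, for the sum of the norms, with at most $e^{CT}$ points. Apply the first estimate of Lemma~\ref{lem:conc} to $H_t(x,a,\cdot)/b_t$ at each point of the net. The maximal inequality gives
\[
E\Delta_t(e_t)\le b_t\bigl(2h+CT\Gamma/\sqrt N\bigr).
\]
The second estimate applies to $\Delta_t/b_t$. Consequently
\begin{equation}\label{eq:Delta}
\sup_{\tau\in\Pi}\beta^tE^\tau\Delta_t(e_t)\le C\beta^tb_th\le CT\beta^T .
\end{equation}
Since $Q_t\ge V_t$ and $c\ge0$, \eqref{eq:tel} and \eqref{eq:Delta} imply
\[
J_1^{(N)}(\tau,\sigma,\dots,\sigma)\ge\mu_0(V_0)-CT^2\beta^T\qquad\text{for all }\tau\in\Pi .
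\]

The distribution \eqref{eq:gibbs} minimizes the mean of $Q_t(x,\cdot)$ minus $\beta^{T-t}$ times the entropy, over $\cP(\sA_T)$. Thus
\[
\beta^t\Bigl(\sum_a\sigma_t(a|x)Q_t(x,a)-V_t(x)\Bigr)\le\beta^T\log|\sA_T|+\beta^tb_th\le CT\beta^T .
\]
The cost incurred from time $T$ on is at most $K\beta^T/(1-\beta)$. Using \eqref{eq:tel} and \eqref{eq:Delta} again, we get $J_1^{(N)}(\sigma,\dots,\sigma)\le\mu_0(V_0)+CT^2\beta^T$. The same bounds hold for every agent by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\Gamma^2\le(CT)^T\Lambda^{T(T+1)/2}$. Hence, for some $C_1$,
\[
2\log(T\Gamma/h)\le\tfrac12T^2\log\Lambda+C_1T\log T .
\]
Take $T=\lfloor T_N-C_2\log T_N\rfloor$ with $C_2=2C_1/\log\Lambda$. For large $N$ we have $T\ge2$ and
\[
\log N-\tfrac12T^2\log\Lambda=\tfrac12(T_N^2-T^2)\log\Lambda\ge C_1T_N\log T_N .
\]
So Proposition~\ref{prop:gap} applies. Finally, $CT^2\beta^T\le(\log N)^{C'}\beta^{T_N}$ for a constant $C'$ and all large $N$.
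\end{proof}

\section{Example: A Matching Lower Bound}\label{sec:example}

\begin{theorem}\label{thm:lower}
Let $\beta\in(0,1)$ and $L\ge1$. There is a game, not depending on $N$, that satisfies Assumption~2 with this $L$, has $\sX\subset\R^6$ and $\sA\subset\R^2$, and has the following property. For all sufficiently large $N$, no profile in $\sM^N$ is an $\eps$-Markov-Nash equilibrium with
\[
\eps\le(\log N)^{-19}\,\eps_N^* .
\]
\end{theorem}

The population is divided into blocks, one for each order of magnitude of $N$. A block has three kinds of agents. \emph{Seeds} supply sampling noise of size about $N^{-1/2}$. \emph{Relays} receive very small signals and are penalized unless they repeat them at full size. A chain of relays turns the noise into a nearly uniform random phase by time $T_N+O(1)$. \emph{Guessers} then play a game of incomplete information, driven by this phase, that has no approximate equilibrium.

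Amplification of sampling noise was used in \cite{YGH}. There the dynamics multiply the noise by a fixed factor at each step. Here the agents' incentives do so, by factors that grow with $N$. The guessers' game adapts the parity construction on a binary tree with which Simon and Tomkowicz \cite{ST} obtained a Bayesian game without approximate equilibria.

\subsection{The model}

\noindent\emph{The guessing problem.} Give $\Omega=\{-1,1\}^{\mathbb N}$ the uniform product measure. For a sequence $w=(w_1,w_2,\dots)$ put
\[
w^{(0)}=w,\qquad w^{(1)}=(w_2,w_4,\dots),\qquad w^{(2)}=(w_3,w_5,\dots).
\]
The indices $g,j\in\{0,1,2\}$ are added modulo $3$. Let $\psi(u)=\clip(4u+2)$. The next lemma is proved in Appendix~\ref{app:parity}.

\begin{lemma}\label{lem:parity}
Let $f_0,f_1,f_2:\Omega\to[-1,1]$ be Borel, and define
\begin{equation}\label{eq:target}
F_g(w)=w_1\,\psi\bigl(f_{g+1}(w^{(1)})\bigr)\,\psi\bigl(f_{g+2}(w^{(2)})\bigr).
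\end{equation}
Then $\max_g\|f_g-F_g\|_{L^1}>1/4000$.
\end{lemma}

\noindent\emph{Parameters.} Let $B_S=\prod_{l=0}^{S-1}\lceil\Lambda^{2l}\rceil$. For a large integer $n$, let $q=q_n=n^{-3}$, and let $S=S_n$ be the largest integer with $B_S\le2^nq$. Put
\[
k_0=2^n/B_S,\qquad k_s=\lceil\Lambda^{2(S-s)}\rceil,\qquad r_s=q^2/k_{s-1}\qquad(1\le s\le S).
\]
Then $k_1\cdots k_S=B_S$, $k_S=1$, and $1\le k_0\le\lceil\Lambda^{2S}\rceil/q$. Using $\log B_S=S^2\log\Lambda+O(S)$, we obtain
\begin{equation}\label{eq:param}
S=\sqrt{\frac{n\log2}{\log\Lambda}}+O(1),\qquad r_s\ge\frac{q^3}{2\Lambda^2}\,\Lambda^{-2(S-s)} .
\end{equation}
Fix $n_0\ge5$ such that $S_n\ge1$ and $2S_n+4\le n$ for all $n\ge n_0$. Constants below do not depend on $n$.

\smallskip
\noindent\emph{States and actions.} Let $\sA$ be the closed unit disk in $\mathbb C$. A state is $(n,s,t,y,\xi)$, where
\[
n\in\{n_0,n_0+1,\dots,\infty\},\quad s,t\in\{0,1,\dots,\infty\},\quad y\in\mathbb C,\ |y|\le q_n,\quad \xi\in[0,1],
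\]
and $q_\infty=0$. We identify it with $(\frac1n,\frac1{s+1},\frac1{t+1},y,\xi)\in\R^3\times\mathbb C\times\R$, normed by the largest modulus of the five entries. This makes $\sX$ compact. We call $(n,s,t)$ the \emph{label} and $(n,s)$ the \emph{role}. In block $n$, the seeds have $s=0$, the relays have $1\le s\le S$, and the guessers of group $g$ have $s=S+1+g$.

The law $\mu_0$ gives mass $q_n$ to each label $(n,s,0)$ with $n<\infty$ and $0\le s\le S_n+3$. These masses sum to less than one, and the rest is put on $(\infty,0,0)$. Initially $\xi=0$. Also $y=0$, except that a seed has $y=q(u+\iu u')/2$, where $u$ is uniform on $\{-1,1\}$ and $u'$ is independent and uniform on $[0,1]$.

\smallskip
\noindent\emph{Statistics of the mean field.} For each finite $n$, define
\[
M_s(m)=q^{-2}\int y\,1_{\{\text{role}=(n,s)\}}\,dm\quad(0\le s\le S+3),\qquad M'_g=\re M_{S+1+g},
\]
and
\[
\omega_0=e^{\iu k_0\re M_0},\qquad \omega_s=\Bigl(\frac{M_s}{\max\{|M_s|,1/20\}}\Bigr)^{k_s}\quad(1\le s\le S),\qquad \vartheta=8^n\im M_0 .
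\]
Let $\gamma=10^{-6}$. Choose six disjoint closed arcs $I_{j,b}$ of the unit circle, for $j\in\{0,1,2\}$ and $b=\pm1$, each of normalized length $(1-\gamma)/6$. Choose Lipschitz functions $\chi_{j,b}:\sA\to[0,1]$ with disjoint supports and with $\chi_{j,b}=1$ on $I_{j,b}$. These choices do not depend on $n$. Put
\[
D_k(\vartheta)=\clip\bigl(2^k\gamma^{-1}\sin(2^k\vartheta)\bigr),\qquad w(b,m)=\bigl(b,D_2(\vartheta(m)),D_3(\vartheta(m)),\dots\bigr).
\]
Let $\enc(w)=\sum_{k\ge1}20^{-k}w_k$. On $\Omega$, this is a homeomorphism onto its image. Finally, let
\[
Y_g(m)=\sum_{j,b}\chi_{j,b}(\omega_S(m))\,\enc\bigl(w(b,m)^{(g-j)}\bigr).
\]

\smallskip
\noindent\emph{Dynamics and cost.} By default, the state $(n,s,t,y,\xi)$ costs $\xi$ and moves to $(n,s,t+1,y',\xi')$, with $y'=y$ and $\xi'=\min\{L\xi,1\}$. At the following \emph{exceptional} labels, where $n<\infty$ and $1\le s\le S$, the indicated quantities are changed.
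\begin{itemize}
\item[(R1)] At $(n,s,2s-2)$: $y'=r_sz$, where $z\in\{\pm1,\pm\iu\}$ is drawn with probability $\bigl(2+\re(\bar z\,\omega_{s-1}(m))\bigr)/8$.
\item[(R2)] At $(n,s,2s-1)$: $y'=qa$ and $\xi'=\max\{\min\{L\xi,1\},|y-r_sa|\}$.
\item[(G1)] At $(n,S+1+g,2S)$: $y'=q^28^{-n}Y_g(m)$.
\item[(G2)] At $(n,S+1+g,2S+1)$: $y'=qa$.
\item[(G3)] At $(n,S+1+g,2S+2)$: the cost is
\[
\xi+q^2\sum_{b=\pm1}\chi_{g,b}(\omega_S(m))\,\Bigl|\frac{\re y}q-b\,\psi(M'_{g+1}(m))\,\psi(M'_{g+2}(m))\Bigr| .
\]
\end{itemize}

\begin{lemma}\label{lem:lip}
This game satisfies Assumption~2 with the given $L$.
\end{lemma}

The verification is in Appendix~\ref{app:lip}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Given a large $N$, choose $n$ with $4^{n-1}<N\le4^n$. Only block $n$ will matter. By \eqref{eq:param}, $2S=T_N+O(1)$. Since $q^6=n^{-18}$ and $n=O(\log N)$, it suffices to exclude $\eps$-Markov-Nash equilibria with
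\begin{equation}\label{eq:eps}
\eps\le\beta^{2S}q^6 .
\end{equation}
Suppose that such an equilibrium exists for infinitely many $N$. All limits are taken along these $N$.

\begin{lemma}\label{lem:copy}
For large $N$ the following holds for every agent, every $1\le s\le S$, and every $z\in\{\pm1,\pm\iu\}$. The action $a$ that the agent takes at time $2s-1$ in the state $(n,s,2s-1,r_sz,0)$ satisfies $E|a-z|\le q$.
\end{lemma}

\begin{proof}
Let $G(\xi)=\sum_{l\ge0}\beta^l\min\{L^l\xi,1\}$. This function is concave and nondecreasing, and $G(0)=0$. Moreover $G(\Lambda^{-k})\ge\beta^k$ for integers $k\ge0$: use the term $l=0$ if $\Lambda=1/\beta$, and the term $l=k$ if $\Lambda=L$.

A relay with signal $z$ and action $a$ has total discounted cost $\beta^{2s}G(r_s|z-a|)$. By \eqref{eq:param} and concavity, this is at least $\beta^{2S}q^3|z-a|/(2\Lambda^2)$. The agent reaches the state in question with probability at least $q/8$. Playing $z$ there is a Markov deviation that removes this cost and changes none of her costs on other events. Thus $\beta^{2S}q^4E|z-a|/(16\Lambda^2)\le\eps$, and \eqref{eq:eps} gives the claim.
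\end{proof}

Let $N_s$ be the number of agents with role $(n,s)$. Call an assignment of roles \emph{balanced} if $Nq/2\le N_s\le2Nq$ for all $0\le s\le S+3$. By Chebyshev's inequality this has probability $1-o(1)$, also when the role of one agent is prescribed. For $0\le s\le S$, the value $M_s(e_t)$ is constant for $t\ge2s$. We write $M_s$, $\omega_s$, and $\vartheta$ for the resulting random variables.

\begin{proposition}\label{prop:phase}
Uniformly over balanced assignments,
\[
P(\omega_S\in I_{j,b}\mid\text{roles})\to(1-\gamma)/6 .
\]
\end{proposition}

\begin{proof}
Condition on a balanced assignment. Let $\bar a_s$ be the average action at time $2s-1$ of the relays with role $(n,s)$. Then $M_s=N_s\bar a_s/(Nq)$. Given $\cF_{2s-2}$, these actions are independent, so $\bar a_s$ has conditional variance at most $2/(Nq)$. Let $\rho=\sqrt{n/(Nq)}$, which tends to zero. The event
\[
\mathcal E=\bigl\{|\bar a_s-E[\bar a_s|\cF_{2s-2}]|\le\rho\ \text{ for }1\le s\le S\bigr\}
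\]
has probability at least $1-2S/n=1-o(1)$.

Let $A_s(z)$ be the average, over these relays, of the mean action at signal $z$. If $\omega_{s-1}=e^{\iu\theta}$, then $E[\bar a_s|\cF_{2s-2}]$ equals
\[
\varphi_s(\theta)=\sum_zA_s(z)\,\frac{2+\re(\bar ze^{\iu\theta})}8 .
\]
With $z$ in place of $A_s(z)$, this sum is $e^{\iu\theta}/4$. By Lemma~\ref{lem:copy}, both $\varphi_s(\theta)-e^{\iu\theta}/4$ and its derivative have modulus at most $q$. For large $N$ we therefore have $|\varphi_s|\ge1/5$ and
\[
\varphi_s/|\varphi_s|=e^{\iu\Psi_s},\qquad \Psi_s\in C^1(\R),\qquad|\Psi_s'-1|\le Cq .
\]
The functions $\Psi_s$ are nonrandom once the roles are fixed.

Put $\theta_0=k_0\re M_0$. On $\mathcal E$, induction on $s$ gives $|\bar a_s|\ge1/6$, hence $|M_s|\ge1/12$, and hence $\omega_s=e^{\iu\theta_s}$ with real numbers
\[
\theta_s=k_s\bigl(\Psi_s(\theta_{s-1})+\zeta_s\bigr),\qquad|\zeta_s|\le C\rho .
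\]
Define nonrandom numbers by $\bar\theta_0=0$ and $\bar\theta_s=k_s\Psi_s(\bar\theta_{s-1})$. The mean value theorem gives
\[
\theta_s-\bar\theta_s=k_s\bigl((1+\eta_s)(\theta_{s-1}-\bar\theta_{s-1})+\zeta_s\bigr),\qquad|\eta_s|\le Cq .
\]
Since $Sq\to0$, iteration yields, on $\mathcal E$,
\begin{equation}\label{eq:linear}
|\theta_S-\bar\theta_S-B_S\theta_0|\le CSq\,|B_S\theta_0|+CSB_S\rho .
\end{equation}

Now $B_S\theta_0=\lambda\sum_{\text{seeds}}u_i$, where $\lambda=2^{n-1}/(Nq)\to0$ and
\[
\frac1{8q}\le N_0\lambda^2\le\frac2q .
\]
The first term on the right of \eqref{eq:linear} thus has mean at most $CS\sqrt q=o(1)$. The second is at most $CS\sqrt{nq}=CS/n=o(1)$, because $B_S\le2^nq$. For each fixed integer $l\ne0$ and large $N$,
\[
\bigl|Ee^{\iu l(\bar\theta_S+B_S\theta_0)}\bigr|=|\cos(l\lambda)|^{N_0}\le e^{-N_0l^2\lambda^2/2}\to0 .
\]
So $\bar\theta_S+B_S\theta_0$ converges in law, modulo $2\pi$, to the uniform distribution. By \eqref{eq:linear}, so does $\theta_S$, defined arbitrarily off $\mathcal E$. This holds along every sequence of balanced assignments, which proves the proposition.
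\end{proof}

\begin{proof}[Completion of the proof]
Define $Z=(j,w(b,e_{2S}))$ if $\omega_S\in I_{j,b}$ and $|D_k(\vartheta)|=1$ for all $k\ge2$. Otherwise let $Z=\dagger$.

Condition on a balanced assignment. The phase $\omega_S$ is determined by the seeds' variables $u_i$ and the relays' randomness, while $\vartheta$ is determined by the variables $u'_i$. They are therefore independent. Given all but one of the $u_i'$, the variable $\vartheta$ is uniform on an interval of length $8^n/(2Nq)\to\infty$. Its law modulo $2\pi$ thus tends to the uniform law in total variation. For a uniform angle, the signs of $\sin(2^k\vartheta)$ are independent and uniform, and $P(|D_k(\vartheta)|<1)\le2^{-k}\gamma$. Together with Proposition~\ref{prop:phase}, this shows that the conditional law of $Z$ is within $2\gamma+o(1)$, in total variation, of the uniform law $U$ on $\{0,1,2\}\times\Omega$.

For $w\in\Omega$, let $f^i_g(w)$ be the mean of $\re a$ when Agent~$i$ acts at time $2S+1$ in the state
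\begin{equation}\label{eq:gstate}
\bigl(n,\,S+1+g,\,2S+1,\,q^28^{-n}\enc(w),\,0\bigr).
\end{equation}
Put $f_g=N^{-1}\sum_if_g^i$, and define $F_g$ by \eqref{eq:target}. These functions are nonrandom.

Fix $i$ and $g$, and condition only on the event, of probability $q$, that Agent~$i$ is a guesser of group $g$ in block $n$. The other roles remain independent. By the above, the joint law of the roles and $Z$ is within $2\gamma+o(1)$ of the law under which $Z\sim U$ is independent of the roles. Call the latter the ideal law.

The total discounted cost of Agent~$i$ is $\beta^{2S+2}q^2X$, where $0\le X\le2$. Given the roles and $Z=(j,w)$, the guessers act independently, and those of group $g'$ see $w^{(g'-j)}$. In this case
\[
X=1_{\{j=g\}}\bigl|\re a_i-w_1\psi(M'_{g+1})\psi(M'_{g+2})\bigr| ,
\]
where $a_l=a_l(2S+1)$ and, for $g'\ne g$,
\[
M'_{g'}=\frac1{Nq}\sum_{l\ne i}1_{\{\text{Agent $l$ has role }(n,S+1+g')\}}\re a_l .
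\]
Under the ideal law and given $Z$, the summands are independent. Hence $M'_{g'}$ has mean within $1/N$ of $f_{g'}(w^{(g'-j)})$ and variance at most $1/(Nq)$. Since $\psi$ is bounded and Lipschitz, we conclude that under the true law
\begin{equation}\label{eq:ideal}
\Bigl|EX-\frac13\int_\Omega E_w|\re a_i-F_g(w)|\,dw\Bigr|\le4\gamma+o(1),
\end{equation}
where $E_w$ averages over the action of Agent~$i$ in the state \eqref{eq:gstate}.

The error is uniform in $i$. Estimate \eqref{eq:ideal} remains valid, with the same $F_g$, if Agent~$i$ changes her kernel at the states \eqref{eq:gstate}, because this affects neither $Z$ nor the other two groups. For her equilibrium kernel, the integral is at least $\|f^i_g-F_g\|_{L^1}$ by Jensen's inequality. For the Markov deviation that plays $F_g(w)$ in the state \eqref{eq:gstate}, it is zero. This deviation has no effect when she has another role. Therefore
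\[
\eps\ge\beta^{2S+2}q^3\Bigl(\tfrac13\|f_g^i-F_g\|_{L^1}-8\gamma-o(1)\Bigr).
\]
Use \eqref{eq:eps} and average over $i$. This gives $\|f_g-F_g\|_{L^1}\le24\gamma+o(1)$ for each $g$. Since $24\gamma<1/4000$, we have contradicted Lemma~\ref{lem:parity}.
\end{proof}

Inverting the bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the population size needed for a prescribed accuracy.

\begin{corollary}
Under Assumption~2, let $N(\eps)$ be the least integer such that an $\eps$-Markov-Nash equilibrium exists for all $N\ge N(\eps)$. Then
\[
\limsup_{\eps\downarrow0}\frac{\log N(\eps)}{\log^2(1/\eps)}\le\frac{\log\max\{L,1/\beta\}}{2\log^2(1/\beta)} .
\]
For the game of Theorem~\ref{thm:lower}, the ratio converges to the right side, and no exact Markov-Nash equilibrium exists for large $N$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

Under Assumption~1, every mean-field equilibrium is the limit of Markov profiles that are asymptotically Nash against fully informed deviations. Under Assumption~2, the best accuracy that can be guaranteed is $\eps_N^*$, up to powers of $\log N$. This holds whether deviations are Markov or fully informed, and whether or not the profile must be symmetric. The policy that attains the rate depends on $N$ and need not be a mean-field equilibrium policy.

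Several questions remain. We have not determined the power of $\log N$, the rate on noncompact spaces, or the rate when the kernel is a strict contraction in the state. The kernel of Section~\ref{sec:example} is not continuous in total variation, so the lower bound does not apply to models with that stronger regularity. It also says nothing about equilibrium policies that use memory or observe the empirical measure.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:tight}}\label{app:tight}

The moment bound follows from (b). By Prokhorov's theorem applied to the measures $v\,dm$, a subset of $\cP_v(\sX)$ is relatively compact if and only if, for each $\eta>0$, there is a compact $D\subset\sX$ with $m(v1_{D^c})\le\eta$ for all its members. We show by induction on $t$ that for each $\eta>0$ there is a compact $D$ such that
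\[
E[v(x_i(t));x_i(t)\notin D]\le\eta\quad\text{for all $N$, $i$, and profiles.}\tag{$*$}
\]
This gives tightness and uniform integrability of $v(x_i(t))$, and hence uniform integrability of the averages $e_t(v)$.

At $t=0$, $(*)$ holds because $\mu_0(v)<\infty$. Assume it at time $t$, and choose $D_j$ for the tolerance $4^{-j}\eta$. By Markov's inequality, with probability at least $1-\eta$ the measure $e_t$ lies in the relatively compact set
\[
\{m:m(v1_{D_j^c})\le2^{-j}\text{ for all }j\ge1\}.
\]
So the triples $(x_i(t),a_i(t),e_t)$ are tight. By uniform integrability, there is a compact $\mathcal K\subset\sX\times\sA\times\cP_v(\sX)$ with
\[
E[v(x_i(t));(x_i(t),a_i(t),e_t)\notin\mathcal K]\le\eta
\]
for all $N$, $i$, and profiles. By (c), $p(\mathcal K)$ is compact in $\cP_v(\sX)$. Choose a compact $D$ with $m(v1_{D^c})\le\eta$ on $p(\mathcal K)$. Then (b) gives $E[v(x_i(t+1));x_i(t+1)\notin D]\le(1+\alpha)\eta$. \qed

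\subsection{Proof of Lemma~\ref{lem:parity}}\label{app:parity}

Suppose the conclusion fails. Then each event $\mathcal B_g=\{|f_g-F_g|>1/4\}$ has probability at most $\eta=10^{-3}$. Let
\[
p_g=P(|\psi(f_g)|<1)=P(-3/4<f_g<-1/4),\qquad\bar p=\max_gp_g .
\]
Off $\mathcal B_g$, the inequalities $-3/4<f_g<-1/4$ imply $-1<F_g<0$. The variables $w_1$, $w^{(1)}$, and $w^{(2)}$ are independent and uniform. In particular $F_g$ is symmetrically distributed, and
\[
p_g\le\eta+\tfrac12P(|F_g|<1)\le\eta+\tfrac12\bigl(1-(1-\bar p)^2\bigr)=\eta+\bar p-\tfrac12\bar p^{\,2}.
\]
Hence $\bar p\le\sqrt{2\eta}$.

Let $s_g=1$ where $f_g\ge-1/2$, and $s_g=-1$ elsewhere. Then $s_g=\psi(f_g)$ wherever $|\psi(f_g)|=1$. Off $\mathcal B_g\cup\{|F_g|<1\}$ we therefore have
\[
s_g(w)=F_g(w)=w_1s_{g+1}(w^{(1)})s_{g+2}(w^{(2)}).
\]
The $L^1$-distance between the first and last expressions is at most $2(\eta+2\sqrt{2\eta})<1/4$.

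Put $z_k=\max_g\|E[s_g|w_1,\dots,w_k]\|_{L^1}$. The last product has mean zero, so $z_0\le1/4$. The first $2k+1$ coordinates of $w$ consist of $w_1$ and the first $k$ coordinates of each of $w^{(1)}$ and $w^{(2)}$. By independence, $z_{2k+1}\le1/4+z_k^2$. Thus $z_k\le1/2$ for all $k$ of the form $2^l-1$. But $|s_g|=1$, so martingale convergence gives $z_k\to1$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:lip}}\label{app:lip}

The distance from $1/l$ to any other point of $\{0,1,\frac12,\frac13,\dots\}$ is at least $1/(l(l+1))$, and $1/(n(n+1))\ge4q_n$ for $n\ge5$. An exceptional label has $s,t<n$. Its distance from any other label $(\tilde n,\tilde s,\tilde t)$ is therefore at least $2(q_n+q_{\tilde n})$. For the same reason, $y1_{\{\text{role}=(n,s)\}}$ is a $1$-Lipschitz function on $\sX$ when $s<n$. We check the three variables separately.

\emph{The state.} Fix $a$ and $m$, and take two states $x$ and $\tilde x$. The update of the label is $1$-Lipschitz, since $u\mapsto u/(1+u)$ is. If neither label is exceptional, the transition is a deterministic $L$-Lipschitz map. If the labels coincide, use the same $z$ in (R1). Inspection of the rules shows that the next states are then within $L|x-\tilde x|$. If the labels differ and one is exceptional, then under any coupling
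\[
|y'-\tilde y'|\le q_n+q_{\tilde n},\qquad|\xi'-\tilde\xi'|\le\max\{L|\xi-\tilde\xi|,\,2q_n,\,2q_{\tilde n}\}.
\]
Both are at most $L|x-\tilde x|$, by the separation of labels. The extra cost in (G3) is $q$-Lipschitz in $y$ and at most $2q^2$. The same separation shows that $c$ is $2$-Lipschitz in the state.

\emph{The action.} It enters only (R2) and (G2), and these are $1$-Lipschitz in $a$.

\emph{The measure.} Each $M_s$ is $q^{-2}$-Lipschitz for $W_1$. The map $z\mapsto z/\max\{|z|,1/20\}$ is $20$-Lipschitz, and $z\mapsto z^k$ is $k$-Lipschitz on the disk. So $\omega_s$ is $20k_sq^{-2}$-Lipschitz for $0\le s\le S$. In (R1), the laws corresponding to $m$ and $\tilde m$ are at $W_1$-distance at most
\[
\tfrac12r_s|\omega_{s-1}(m)-\omega_{s-1}(\tilde m)|\le10\,W_1(m,\tilde m).
\]
The function $D_k$ is $4^k/\gamma$-Lipschitz, $\sum_k20^{-k}4^{2k+1}<\infty$, and $k_S=1$. Hence $Y_g$ is $C8^nq^{-2}$-Lipschitz, and (G1) is $C$-Lipschitz in $m$. In (G3), the factor $q^2$ compensates for the constants $Cq^{-2}$ of $\omega_S$ and $M'_g$. All these bounds are independent of $n$. \qed

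\end{document}
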